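\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Mmin}{M_{\min}}

\begin{document}

\title[Exact SHM with nearly minimal switching]{Exact and Continuous Selective Harmonic Modulation with Nearly Minimal Switching for Equally Spaced Levels}
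\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\textit{Selective Harmonic Modulation} (SHM) asks for a staircase signal on a half period, with $L$ given levels and $N$ prescribed Fourier coefficients of odd order at most $n$. Biccari, Esteve-Yag\"ue and Oroya-Villalta obtained approximate solutions, continuous in the target, from a convex optimal control problem. We let the penalization depend on time and on the target. For every target in the interior of the solvable set, the optimal control is then unique, has staircase form and solves SHM exactly. It extends to an $L^1$-continuous policy on the whole solvable set, which we determine. For equally spaced levels, its number of switches exceeds the least possible number for the same target by $O(\min\{n,\,N(N+\log n)\})$, uniformly in the target and in $L$. For general levels, the bound on the number of switches is multiplied by the ratio of the largest gap to the smallest. We also give a second, different policy on the interior of the solvable set. It has smooth switching angles and a single waveform with $(L-1)(n+1)$ switches, while no waveform with fewer than $(L-1)(n-1)$ switches reaches all these targets.
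\end{abstract}

\maketitle

\section{Introduction and motivations}

A multilevel power converter can output only finitely many voltages. Selective Harmonic Modulation (SHM) is the task of switching between neighbouring voltages so that some Fourier coefficients of the output take assigned values, called the \textit{target}. A solution consists of a \textit{waveform}, which lists the levels visited, and of the \textit{switching angles} at which they change. Two further requirements come from practice.
\begin{itemize}
\item[1.] The target varies during operation, so the signal should depend continuously on it.
\item[2.] Each switch dissipates energy, so there should be few of them.
\end{itemize}

Biccari, Esteve-Yag\"ue and Oroya-Villalta \cite{BEO} met the first requirement by means of a convex optimal control problem with a piecewise affine penalization. Their main theorem states that the optimal control is unique, has staircase form and is $L^1$-continuous in the target. This control reaches the target only approximately, and its number of switches is not compared with the best possible one. The minimal number of switches, the stability of the waveform and the description of the solvable set are left open in \cite{BEO}.

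The difficulty lies in meeting both requirements at once. The number of switches is not a convex functional, and signals minimizing it need not be unique. Its natural convex substitute, the total variation, has minimizers which take forbidden values. These values have to be removed without changing the Fourier coefficients, at a small cost in switches, and continuously in all $N$ components of the target.

Let $L$ be the number of levels and $n$ the highest prescribed harmonic. As in \cite{BEO}, switches are counted inside a half period. We prove the following.
\begin{enumerate}
\item[1.] For a suitable penalization depending on time and on the target, uniqueness, staircase form and continuity hold with zero error in the interior of the solvable set. The resulting policy extends continuously to the whole solvable set, which we describe explicitly (Theorem \ref{th:main}).
\item[2.] For equally spaced levels and every solvable target, this policy uses at most $O(\min\{n,N(N+\log n)\})$ more switches than any other solution. The bound does not depend on $L$. For unequal levels we also lose a factor equal to the ratio of the extreme gaps. This is the main result. By comparison, the excess of the controls of \cite{BEO} can be at least $(L-1)/2$, and at least $n-1$ when $N=1$ (Proposition \ref{prop:old}).
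\item[3.] A second policy solves SHM in the interior of the solvable set with one fixed waveform and $C^\infty$ switching angles. The length of this waveform is optimal up to $2(L-1)$ switches (Theorem \ref{th:waveform}).
\end{enumerate}

The closest later work is by Biccari and Zuazua \cite{BZ1,BZ2}, who construct multilevel controls by duality. In \cite{BZ2} they recover the approximate controls of \cite{BEO} and observe that the dual problem without regularization is coercive for small targets. They ask for exact controls, for the solvable set and for the minimal number of switches, and they suggest penalizing the total variation. We use both duality and this suggestion. Mohan and Bhikkaji \cite{MB} solve a discretized problem by linear programming and round the few values that are not levels, which gives approximate solutions. The relaxations in \cite{MKG} bound the distortion for a given number of switches. Outside power electronics, there are versions of Lyapunov's convexity theorem with few switches for a single target \cite{KN,SW} and versions with continuous dependence on a parameter \cite{CCF}. None of these works compares a continuous policy with the minimal number of switches target by target.

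The proofs borrow several ideas. That total variation minimizers under few linear constraints can be chosen with few plateaus is a standard extreme point argument, see \cite{Boyer}. Repeatedly bisecting the intervals that still carry fractional values is the scheme of Alon and Graur \cite[Theorem 4.2]{AG}. We make these two steps continuous in the target by an argument of carrier lemma type \cite{Bj}. The two-level step in the proof of Theorem \ref{th:waveform} is the classical Markov--Krein representation \cite{KN}, which we obtain by global inversion as in \cite{CM}.

Section \ref{sec:form} formulates the problem. Section \ref{sec:old} recalls the theorem of \cite{BEO} and shows its limitations. Our results are stated in Section \ref{sec:results} and proved in Section \ref{sec:proofs}. Section \ref{sec:comp} gives an explicit version of the construction on compact sets of targets, and Section \ref{sec:concl} lists what remains open.

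\section{Mathematical formulation of the SHM problem}\label{sec:form}

We work in the setting of \cite{BEO}. The \textit{levels} form a set $\U=\{u_1,\dots,u_L\}$ with $L\ge2$ and $-1=u_1<\dots<u_L=1$. The intervals $[u_k,u_{k+1}]$ are called \textit{gaps}, and we put
\[
h=\min_k(u_{k+1}-u_k),\qquad H=\max_k(u_{k+1}-u_k),\qquad \rho=H/h .
\]
Thus $\rho=1$ for equally spaced levels. Signals are defined on $[0,\pi)$ and extended by $u(t+\pi)=-u(t)$. Let $\A$ be the set of measurable functions $[0,\pi)\to[-1,1]$, identified up to null sets.

\begin{definition}
A \emph{staircase signal} is a function $u:[0,\pi)\to\U$ which is piecewise constant with finitely many jumps, each between consecutive levels. We write $M(u)$ for the number of its jumps, or \emph{switches}, in $(0,\pi)$.
\end{definition}

As in \cite{BEO}, no condition links the values of $u$ near $0$ and near $\pi$.

Let $\E_a,\E_b$ be finite sets of positive odd integers, with $N=|\E_a|+|\E_b|\ge1$ and $n=\max(\E_a\cup\E_b)$. Note that $N\le n+1$. We call the spectrum \textit{full} if $\E_a=\E_b=\{1,3,\dots,n\}$. Let $\mathcal D(t)\in\R^N$ have components $\cos(jt)$, $j\in\E_a$, and $\sin(jt)$, $j\in\E_b$. For $p\in\R^N$ set
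\[
\Lambda u=\frac2\pi\int_0^\pi \mathcal D(t)u(t)\,dt,\qquad \mu_p(t)=\frac2\pi\,p\cdot\mathcal D(t),\qquad\text{so that}\quad p\cdot\Lambda u=\int_0^\pi\mu_pu\,dt .
\]

\begin{problem}[SHM]\label{pb:SHM}
Given a target $x\in\R^N$, find a staircase signal $u$ with $\Lambda u=x$.
\end{problem}

\begin{definition}
The \emph{solvable set} $\Sigma$ consists of the targets for which Problem \ref{pb:SHM} has a solution. For $x\in\Sigma$, $\Mmin(x)$ is the least number of switches of a solution. A \emph{policy} assigns a solution to each target in a subset of $\Sigma$.
\end{definition}

The convex counterparts of $\Sigma$ and $\Mmin$ are
\[
\cR=\Lambda(\A)=\Big\{x:\ p\cdot x\le\int_0^\pi|\mu_p|\,dt\ \text{ for all }p\Big\},\qquad T(x)=\inf\{\TV(v):\ v\in\A,\ \Lambda v=x\},
\]
where $\TV$ is the total variation in $(0,\pi)$. The two descriptions of $\cR$ agree because $\Lambda(\A)$ is compact and convex, with support function $\int_0^\pi|\mu_p|\,dt$. This function is positive for $p\ne0$, so the interior $X$ of $\cR$ contains the origin. Clearly $\Sigma\subset\cR$, and
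\begin{equation}\label{eq:lower}
T(x)\le H\,\Mmin(x)\qquad\text{for all }x\in\Sigma.
\end{equation}

\section{SHM via a fixed penalization}\label{sec:old}

Let $\cL$ be the piecewise affine interpolation on $\U$ of a strictly convex parabola, and assume that $\cL$ has a unique minimizer $u_{k_0}$ in $[-1,1]$.

\begin{theorem}[{\cite[Sections 4 and 5]{BEO}}]\label{th:old}
For $\varepsilon>0$ and $x\in\R^N$, the functional $\frac12|x-\Lambda u|^2+\varepsilon\int_0^\pi\cL(u)\,dt$ has a unique minimizer $u^\varepsilon_x$ in $\A$. It is a staircase signal and is continuous in $x$ for the $L^1$ norm. If $x\in\Sigma$, then $|x-\Lambda u_x^\varepsilon|^2\le4\pi\varepsilon\|\cL\|_\infty$. Moreover, $u_x^\varepsilon=Q(\mu_p)$ for some $p\in\R^N$, where $Q:\R\to\U$ is nondecreasing and equals $u_{k_0}$ near $0$.
\end{theorem}

The formula $u_x^\varepsilon=Q(\mu_p)$ is what gives the staircase form. It also forces the signal to visit the level $u_{k_0}$ and to follow the oscillations of $\mu_p$, and both effects can waste switches.

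\begin{proposition}\label{prop:old}
In each of the following cases there is a target $x$ with $\Mmin(x)=0$ for which the stated bound holds for all small $\varepsilon$.
\begin{itemize}
\item[1.] If $1\in\E_b$, then $M(u_x^\varepsilon)\ge(L-1)/2$.
\item[2.] If $\E_a=\emptyset$ and $\E_b=\{n\}$, then $M(u_x^\varepsilon)\ge n-1$.
\end{itemize}
\end{proposition}

\begin{proof}
Since $\mu_p(\pi)=-\mu_p(0)$, the function $\mu_p$ vanishes somewhere in $[0,\pi]$. Hence $u_x^\varepsilon=u_{k_0}$ on some interval.

In the first case, take $x=\Lambda1$. A staircase signal that avoids the level $1$ misses the first sine coefficient of $x$ by at least $4h/\pi$. So, for small $\varepsilon$, $u^\varepsilon_x$ visits that level and has at least $L-k_0$ switches. In the same way, $x=-\Lambda1$ gives at least $k_0-1$ switches. One of these two numbers is at least $(L-1)/2$.

In the second case, take $x=\Lambda u_k=4u_k/(\pi n)$ with $k\ne k_0$. For small $\varepsilon$, $u_x^\varepsilon$ is not the constant $u_{k_0}$, so it is not constant. Being a function of $\sin(nt)$, it switches between any two consecutive extrema of $\sin(nt)$. There are $n$ such extrema in $(0,\pi)$.
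\end{proof}

\section{Exact SHM as an optimal control problem}\label{sec:results}

We keep the dynamics of \cite{BEO} and the convex piecewise affine form of the penalization. We impose the terminal condition exactly, and we let the slopes of the penalization vary.

\begin{problem}[Exact OCP for SHM]\label{pb:OCP}
Let $\gamma_1\le\dots\le\gamma_{L-1}$ be continuous real functions on $X\times[0,\pi]$. Let $\cL_x(t,\cdot)$ be the convex function on $[-1,1]$ that vanishes at $-1$ and is affine with slope $\gamma_k(x,t)$ on $[u_k,u_{k+1}]$. Given $x\in X$, solve
\[
\min_{u\in\A}\int_0^\pi\cL_x(t,u(t))\,dt\quad\text{subject to}\quad \dot{\mathbf x}=-\frac2\pi\mathcal D\,u,\quad\mathbf x(0)=x,\quad\mathbf x(\pi)=0 .
\]
\end{problem}

The constraint says precisely that $\Lambda u=x$.

\subsection{A continuous policy with few switches}

Define
\begin{equation}\label{eq:E}
E=\min\Big\{\,n+6N+8,\ \ 1+(2N+2)\big(2N+3+4\rho\lceil\log_2(n+1)\rceil\big)\Big\}.
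\end{equation}

\begin{theorem}\label{th:main}
For any $\U$, $\E_a$ and $\E_b$ as in Section \ref{sec:form}, the functions $\gamma_k$ can be chosen so that the following statements hold.
\begin{itemize}
\item[1.] For every $x\in X$, Problem \ref{pb:OCP} has a unique solution $u_x$. It is a staircase signal with $\Lambda u_x=x$, and $x\mapsto u_x$ is continuous from $X$ to $L^1(0,\pi)$.
\item[2.] For every $x\in X$,
\begin{equation}\label{eq:main}
M(u_x)\le \frac{T(x)}{h}+E\le\rho\,\Mmin(x)+E .
\end{equation}
\item[3.] The solvable set is $\Sigma=\cR$ if $L=2$, and $\Sigma=X\cup\{\Lambda1,-\Lambda1\}$ if $L\ge3$. The map $x\mapsto u_x$ extends to an $L^1$-continuous policy on $\Sigma$, with $M(u_x)=\Mmin(x)$ on $\Sigma\setminus X$.
\end{itemize}
In particular, if the levels are equally spaced, then $M(u_x)\le\Mmin(x)+E$ for all $x\in\Sigma$.
\end{theorem}

\begin{remark}[Size of $E$]\label{rem:sharp}
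We always have $E\le7n+14$. For the full spectrum, the first inequality in \eqref{eq:main} is false with any constant smaller than $n+1$ in place of $E$, whatever the policy (see subsection \ref{sec:prelim}). In that inequality, $E$ therefore has the right order for this spectrum.
\end{remark}

\begin{remark}[Harmonic elimination]
Let $x=\Lambda(m\sin(\cdot+\varphi))$ with $0\le m<1$, so that all prescribed harmonics above the first vanish. Then $x\in X$ and $T(x)\le2m$. For equally spaced levels we get $M(u_x)\le m(L-1)+E$.
\end{remark}

\begin{remark}[Unsolvable targets]
Theorem \ref{th:old} assigns a signal to every $x\in\R^N$, and the same can be done here. Let $\Pi$ be the projection onto $\cR$ and let $0<\lambda<1$. Then $u_{\lambda\Pi x}$ is a staircase signal, continuous in $x\in\R^N$, whose error is at most $\dist(x,\cR)+(1-\lambda)\max_{\xi\in\cR}|\xi|$.
\end{remark}

\subsection{A smooth policy with a single waveform}

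In Theorem \ref{th:main} the waveform may change with the target. If one only asks for a nearly minimal number of switches in the worst case, it can be kept fixed.

\begin{theorem}\label{th:waveform}
For any $\U$, $\E_a$ and $\E_b$, there is a policy on $X$ whose signals all have the same waveform, with $(L-1)(n+1)$ switches, and whose switching angles are $C^\infty$ functions of the target. On the other hand, $\Mmin(x)\ge(L-1)(n-1)$ for some $x\in X$.
\end{theorem}

\section{Proofs of Theorems \ref{th:main} and \ref{th:waveform}}\label{sec:proofs}

Subsection \ref{sec:prelim} contains two elementary lemmas. In subsection \ref{sec:relaxed} we choose, continuously in $x$, a step function with almost minimal variation. In subsection \ref{sec:reduce} we modify it so that it takes values in $\U$ except on $2N+2$ plateaus, which can be made short. In subsection \ref{sec:opt} a dual problem turns it into an exact staircase signal, and we count the switches. Subsection \ref{sec:unique} completes the proof of Theorem \ref{th:main}, and subsection \ref{sec:wave} proves Theorem \ref{th:waveform}.

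\subsection{Zeros of trigonometric polynomials and boundary targets}\label{sec:prelim}

For $p\in\R^N$, put $f_p(t)=t+\mu_p(t)$.

\begin{lemma}\label{lem:zeros}
\begin{itemize}
\item[(a)] If $p\neq0$, then $\mu_p$ has at most $n$ zeros in $[0,\pi)$.
\item[(b)] For every $p$, the derivative $f_p'$ has at most $n+1$ zeros in $[0,\pi]$, and at most $2N$ zeros in any closed interval of length less than $\pi/n$.
\item[(c)] For the full spectrum, every $\pm1$-valued step function with at most $n$ jumps equals $\sgn\mu_p$ for some $p\ne0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) There are at most $2n$ zeros in $[0,2\pi)$, and $\mu_p(t+\pi)=-\mu_p(t)$.

(b) We may assume that $p\ne0$. Then $\nu=f_p''$ is of the form $\mu_{\tilde p}$ with $\tilde p\neq0$, so the first bound follows from (a) and Rolle's theorem. Now let $I$ have length less than $\pi/n$ and midpoint $t_0$. For $j\le n$, the function $\omega=\cos(j(t-t_0))$ is positive on $I$, and
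\[
\nu''+j^2\nu=\omega^{-1}\big(\omega^2(\nu/\omega)'\big)' .
\]
Hence the operator $\partial_t^2+j^2$ lowers the number of zeros in $I$ by at most two. Apply it for all but one of the frequencies present in $\nu$, of which there are at most $N$. What remains is a nonzero pure harmonic, with at most one zero in $I$. So $\nu$ has at most $2N-1$ zeros in $I$, and $f_p'$ has at most $2N$.

(c) Let $t_1,\dots,t_s$ be the jumps. Take $\pm\prod_i\sin(t-t_i)$, multiplied by $\sin t$ if $s$ is even. The number of factors is odd and at most $n$, so only odd harmonics of order at most $n$ occur.
\end{proof}

The claim in Remark \ref{rem:sharp} follows. Let $x=\Lambda b$ for a constant $b\in(-1,1)\setminus\U$, so that $x\in X$ and $T(x)=0$. If a solution $u$ had at most $n$ switches, then $\sgn(u-b)=\sgn\mu_p$ for some $p\ne0$. This would give $0=p\cdot\Lambda(u-b)>0$.

\begin{lemma}\label{lem:boundary}
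The boundary $\partial\cR$ consists of the points $x=\Lambda\sgn\mu_p$ with $p\ne0$. For such a point, if $v_i\in\A$ and $\Lambda v_i\to x$, then $v_i\to\sgn\mu_p$ in $L^1$. In particular, $\sgn\mu_p$ is the only $v\in\A$ with $\Lambda v=x$.
\end{lemma}

\begin{proof}
A point $x\in\cR$ lies on the boundary if and only if $p\cdot x=\int_0^\pi|\mu_p|\,dt$ for some $p\ne0$. In that case,
\[
\int_0^\pi|\mu_p|\,|v-\sgn\mu_p|\,dt=p\cdot(x-\Lambda v)\qquad\text{for all }v\in\A .
\]
The claims follow, since $\mu_p\neq0$ almost everywhere and $\A$ is uniformly bounded.
\end{proof}

\subsection{Step functions with almost minimal variation}\label{sec:relaxed}

The dyadic intervals of \textit{generation} $m$ are the intervals $[i2^{-m}\pi,(i+1)2^{-m}\pi)\subset[0,\pi)$. Let $\V_m$ be the space of real functions that are constant on each of them. For $y\in\bigcup_m\V_m$ we set
\[
\Delta y=y(\tfrac\pi2+)-y(\tfrac\pi2-),\qquad\Gamma y=(\Lambda y,\Delta y)\in\R^{N+1}.
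\]
We shall keep $\Delta y$ close to $h/4$. This forces one value of $y$ to stay away from $\U$, which will leave room for an exact correction at the end.

Given a continuous function $j:X\to[1,\infty)$, a \textit{family of order $j$} is a map $x\mapsto z_x$ from $X$ to $\A$ which is continuous for the supremum norm and satisfies $z_x\in\V_{\lfloor j(x)\rfloor}$. The order of a family can always be increased.

\begin{lemma}\label{lem:start}
There is a family $z$, of some order, such that $\Gamma z_x=(x,h/4)$ and $\TV(z_x)\le T(x)+3h/4$ for all $x\in X$.
\end{lemma}

\begin{proof}
The image under $\Lambda$ of the dyadic step functions in $\A$ is convex and dense in $\cR$, so it contains $X$. Thus the convex function $T$ is finite, and hence continuous, on $X$. By Lemma \ref{lem:zeros}(a), $\Lambda$ has a linear right inverse $R$ whose values are dyadic step functions supported in $[0,\pi/4)$.

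Fix $x_0\in X$. Take $\lambda\in[1/2,1)$ close to $1$, and multiply by $\lambda$ an almost optimal function for $T(x_0/\lambda)$. This gives $v$ with $\Lambda v=x_0$, $\|v\|_\infty\le\lambda$ and $\TV(v)<T(x_0)+h/8$. Average $v$ over the dyadic intervals of a high generation, and move the jump at $\pi/2$, if there is one, to a dyadic point slightly to the right. Neither operation increases the supremum norm or the variation, and the result is constant near $\pi/2$. If this constant is nonpositive, add $h/4$ on a short dyadic interval starting at $\pi/2$. Otherwise, subtract $h/4$ on a short dyadic interval ending at $\pi/2$. Since $h/4\le\lambda$, we obtain a dyadic step function $y$ with
\[
\|y\|_\infty\le\lambda,\qquad\Delta y=h/4,\qquad\TV(y)<T(x_0)+5h/8,
\]
and $\Lambda y$ can be made as close to $x_0$ as we wish. Then $y+R(x-\Lambda y)$ belongs to $\A$ and has the two required properties for all $x$ near $x_0$.

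These properties are preserved by convex combinations, so we can glue the local maps with a locally finite partition of unity. The generation of the resulting step function is locally bounded, and hence is bounded by a continuous function of $x$.
\end{proof}

\subsection{Reduction of the values outside $\U$}\label{sec:reduce}

For $b\in[-1,1]$, let $F(b)=\{b\}$ if $b\in\U$, and let $F(b)$ be the closed gap containing $b$ otherwise. Note that $b'\in F(b)$ implies $F(b')\subset F(b)$.

Let $y\in\A$ be a dyadic step function and let $r\ge0$ be an integer. An \textit{$r$-plateau} of $y$ is a maximal interval of constancy of the restriction of $y$ to a dyadic interval of generation $r$. It is \textit{free} if the value of $y$ on it is not in $\U$. Let $q_r(y)$ be the number of free $r$-plateaus. Let $V_r(y)$ be the sum of the absolute values of the jumps of $y$ at points which are not multiples of $2^{-r}\pi$. Thus $V_0=\TV$ and $q_0\le q_r$. We put
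\[
K=2N+2 .
\]

\begin{lemma}\label{lem:reduce}
Let $z$ be a family of order $j\ge r$, and let $\eta:X\to(0,\infty)$ be continuous. There is a family $z'$ of order $j+1$ such that, for all $x\in X$,
\begin{itemize}
\item[(a)] $z'_x(t)\in F(z_x(t))$ for all $t$;
\item[(b)] $|\Gamma z'_x-\Gamma z_x|\le\eta(x)$ and $V_r(z_x')\le V_r(z_x)+\eta(x)$;
\item[(c)] $q_r(z'_x)\le K$.
\end{itemize}
\end{lemma}

\begin{proof}
\textit{Step 1: a triangulation.} Let $\tau:X\to(0,h/4)$ be continuous. Choose a locally finite triangulation of the open set $X$, so fine that any two points $a,x$ of a simplex satisfy
\[
\|z_a-z_x\|_\infty\le\tau(a),\qquad\tau(a)\le2\tau(x),\qquad j(a)\le j(x)+1 .
\]
For a vertex $a$, define $y_a$ by replacing each value of $z_a$ at distance at most $\tau(a)$ from $\U$ by the nearest level.

Let $x$ lie in a simplex with vertex $a$. If $\dist(z_a(t),\U)>\tau(a)$, then $y_a(t)$ and $z_x(t)$ are interior to the same gap. Otherwise $y_a(t)$ is a level, and $|y_a(t)-z_x(t)|\le2\tau(a)<h$. In both cases,
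\begin{equation}\label{eq:face}
y_a(t)\in F(z_x(t)).
\end{equation}
Moreover, $y_a$ and $z_x$ belong to $\V_{\lfloor j(x)+1\rfloor}$, and $\|y_a-z_x\|_\infty\le4\tau(x)$. Taking $\tau$ smaller than a suitable constant multiple of $2^{-j}\eta$, we get
\begin{equation}\label{eq:close}
|\Gamma y_a-\Gamma z_x|\le\eta(x),\qquad V_r(y_a)\le V_r(z_x)+\eta(x).
\end{equation}

\textit{Step 2: a polytope for each simplex.} Let $\sigma$ be a simplex, and let $a$ range over its vertices. Put $m=\max_a\lfloor j(a)\rfloor\geq r$, and let $P_\sigma$ be the set of $y\in\V_m$ such that
\[
y(t)\in\conv\bigcup_aF(y_a(t))\ \text{ for all }t,\qquad\Gamma y\in\conv\{\Gamma y_a\}_a,\qquad V_r(y)\le\max_aV_r(y_a).
\]
This is a compact convex polytope containing the $y_a$, and $P_{\sigma'}\subset P_\sigma$ for every face $\sigma'$ of $\sigma$. By \eqref{eq:face} and \eqref{eq:close}, properties (a) and (b) hold whenever $x\in\sigma$ and $z_x'\in P_\sigma$.

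\textit{Step 3: connectivity.} For $d\geq0$, let
\[
P_\sigma^d=\{y\in P_\sigma:\ q_r(y)\le N+2+d\}.
\]
We claim that $P^0_\sigma\neq\emptyset$ and that, for $d\ge1$, every continuous map from the sphere $S^{d-1}$ to $P_\sigma^d$ extends continuously to the ball, with values in $P_\sigma^d$.

Let $y^1,\dots,y^{2^m}$ be the successive values of $y\in\V_m$. Cut $P_\sigma$ by all the hyperplanes $\{y^i=u_k\}$, and by those hyperplanes $\{y^i=y^{i+1}\}$ for which the two intervals concerned lie in the same dyadic interval of generation $r$. This makes $P_\sigma$ a polytopal complex. The function $q_r$ is lower semicontinuous and is constant on the relative interior of each cell. Therefore $P_\sigma^d$ is a subcomplex.

Let $y\in P_\sigma$. The functions $w$ which are constant on each free $r$-plateau of $y$ and vanish elsewhere form a space of dimension $q_r(y)$. For small $w$ in this space, $y+w$ has the same position as $y$ relative to each of the hyperplanes. It follows that $V_r(y+w)-V_r(y)$ is linear in $w$ near $0$. It also follows that $y+w$ satisfies the first condition defining $P_\sigma$, because the intervals in that condition have their endpoints in $\U$. Impose now the $N+2$ linear conditions $\Gamma w=0$ and $V_r(y+w)=V_r(y)$. Then $y\pm w\in P_\sigma$, and both points lie in the cell whose relative interior contains $y$. This cell thus has dimension at least $q_r(y)-N-2$.

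We have shown that $P_\sigma^d$ contains the $d$-skeleton of $P_\sigma$. In particular, $P^0_\sigma\ne\emptyset$. By cellular approximation, a map $S^{d-1}\to P_\sigma^d$ is homotopic in $P_\sigma^d$ to a map into the $(d-1)$-skeleton. The latter is null-homotopic in the $d$-skeleton, since $P_\sigma$ is contractible. The claim follows.

\textit{Step 4: extension.} We define $z'$ by induction on $d$, so that each simplex $\sigma$ of dimension $d$ is mapped continuously into $P_\sigma^d$. For $d=0$ we pick any point of $P_\sigma^0$. For $d\ge1$, the boundary of $\sigma$ is already mapped into $P_\sigma^d$, and Step 3 gives the extension. The triangulation is locally finite, so $z'$ is continuous. It has order $j+1$ by Step 1, and (c) holds because $d\le N$.
\end{proof}

Iterating the lemma makes the free plateaus short.

\begin{proposition}\label{prop:cascade}
Let $J\ge0$ be an integer. There is a continuous function $j^*$ with the following property. For every continuous $c:X\to(0,\infty)$, there is a family $z$ of order $j^*$ such that, for all $x\in X$,
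\begin{equation}\label{eq:cascade}
|\Lambda z_x-x|\le c(x),\qquad\frac h8\le\Delta z_x\le\frac{3h}8,\qquad q_J(z_x)\le K,\qquad\TV(z_x)\le T(x)+h+4KHJ .
\end{equation}
\end{proposition}

\begin{proof}
Start from the family of Lemma \ref{lem:start}, with an order $j\ge J$. Apply Lemma \ref{lem:reduce} successively for $r=0,1,\dots,J$, with $\eta=\min\{c,h/8\}/(J+1)$. The final family has order $j^*=j+J+1$, which does not depend on $c$. It satisfies the first three conditions.

The step $r=0$ increases the total variation by at most $\eta(x)$. Before a step $r\ge1$, the values outside $\U$ are confined to at most $K$ dyadic intervals of generation $r-1$, hence to at most $2K$ of generation $r$. By Lemma \ref{lem:reduce}(a), the step changes the function only on these intervals, and by at most $H$. Each of them has two ends, so the sum of the absolute jumps at multiples of $2^{-r}\pi$ grows by at most $4KH$. The rest of the variation is $V_r$, which grows by at most $\eta(x)$. Summing over $r$ gives the last condition.
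\end{proof}

\subsection{Optimality conditions and number of switches}\label{sec:opt}

We take $J=0$ if the first term attains the minimum in \eqref{eq:E}, and $J=\lceil\log_2(n+1)\rceil$ otherwise. We then make the following choices, in this order.
\begin{itemize}
\item[1.] Let $j^*$ be given by Proposition \ref{prop:cascade}, and put $\ell(x)=2^{-j^*(x)}\pi$.
\item[2.] By Lemma \ref{lem:zeros}(a) and compactness, there is a continuous $c:X\to(0,\infty)$ such that
\begin{equation}\label{eq:obs}
\frac h{16}\int_I|\mu_p|\,dt\ge3c(x)|p|\quad\text{for all $p$ and all intervals $I\subset[0,\pi]$ with }|I|\ge\frac{\ell(x)}2.
\end{equation}
\item[3.] Let $B:X\to(0,\infty)$ be continuous, with $|f_p|+|f_p'|<B(x)$ on $[0,\pi]$ whenever $|p|\le26/c(x)$.
\item[4.] Let $z$ be the family of Proposition \ref{prop:cascade} for this function $c$.
\item[5.] For a continuous function $S\ge\max\{8/\ell,HB\}$ on $X$, to be enlarged below, define
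\[
\beta_x(t)=\inf_{s\in[0,\pi)}\big(z_x(s)+S(x)|t-s|\big),\qquad t\in[0,\pi].
\]
\end{itemize}
The function $\beta_x(t)$ is continuous in $(x,t)$. It is obtained from $z_x$ by replacing each jump with a \textit{ramp} of slope $\pm S(x)$ and length at most $\ell(x)/4$, placed on the higher side of the jump. The ramps are disjoint, and $\beta_x=z_x$ on the middle half of each dyadic interval of generation $\lfloor j^*(x)\rfloor$. Since $\|\beta_x-z_x\|_{L^1}\le2^{j^*(x)+1}/S(x)$, we can take $S$ so large that
\begin{equation}\label{eq:err}
|\Lambda\beta_x-x|\le2c(x).
\end{equation}

Let $\kappa:[-1,1]\to[1,L]$ be affine on each gap, with $\kappa(u_k)=k$. For $u_k<b<u_{k+1}$, put $g(b)=\log\frac{u_{k+1}-b}{b-u_k}$. Define
\[
\psi_{x,p}(t)=\kappa(\beta_x(t))+\frac1{1+e^{-f_p(t)}}\in(1,L+1),\qquad v_{x,p}(t)=u_{\lfloor\psi_{x,p}(t)\rfloor}.
\]
A direct computation shows that $\psi_{x,p}(t)$ is an integer if and only if $\beta_x(t)\notin\U$ and $f_p(t)=g(\beta_x(t))$. At all other points,
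\begin{equation}\label{eq:rule}
v_{x,p}(t)=\begin{cases}
\beta_x(t)&\text{if }\beta_x(t)\in\U,\\
u_{k+1}&\text{if }u_k<\beta_x(t)<u_{k+1}\text{ and }f_p(t)>g(\beta_x(t)),\\
u_k&\text{if }u_k<\beta_x(t)<u_{k+1}\text{ and }f_p(t)<g(\beta_x(t)).
\end{cases}
\end{equation}

\begin{lemma}\label{lem:count}
If $|p|\le26/c(x)$, then $\psi_{x,p}$ takes integer values at no more than $T(x)/h+E$ points. Consequently, $v_{x,p}$ is a staircase signal with at most that many switches.
\end{lemma}

\begin{proof}
Write $\psi=\psi_{x,p}$ and $q=q_0(z_x)\le K$.

Consider a ramp joining two values $b<b'$ of $z_x$. There $\kappa(\beta_x)$ is monotone, with slope at least $S(x)/H\ge B(x)$ in absolute value. The second term of $\psi$ has slope less than $B(x)/4$ in absolute value. So $\psi$ is strictly monotone on the ramp, with values in $(\kappa(b),\kappa(b')+1)$. This interval contains $\lceil\kappa(b')\rceil-\lfloor\kappa(b)\rfloor$ integers. That number is at most $(b'-b)/h$, plus one for each of $b,b'$ that is not a level. A free plateau is adjacent to at most two jumps, so the ramps contribute at most $\TV(z_x)/h+2q$ points.

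Outside the ramps, what remains of each $0$-plateau of $z_x$ is an interval on which $\beta_x$ is a constant $b$. If $b\in\U$, then $\psi$ takes no integer value there. Otherwise we count the solutions of $f_p=g(b)$. By Rolle's theorem, there is at most one more of them than there are zeros of $f_p'$ inside the interval. Let $Z$ be the number of zeros of $f_p'$ in the free plateaus. Altogether, the number of points is at most
\begin{equation}\label{eq:count}
\frac{\TV(z_x)}h+3q+Z\le\frac{T(x)}h+1+4K\rho J+3K+Z .
\end{equation}

If $J=0$, we use the bound $Z\le n+1$ of Lemma \ref{lem:zeros}(b). If $J=\lceil\log_2(n+1)\rceil$, the free plateaus are covered by at most $K$ intervals of length $2^{-J}\pi<\pi/n$, and the same lemma gives $Z\le2NK$. These two cases yield the two terms in \eqref{eq:E}.

Finally, $\psi$ is continuous. Hence $\lfloor\psi\rfloor$ is constant between the points just counted, and its one-sided limits at each of them differ by at most one.
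\end{proof}

\begin{lemma}\label{lem:dual}
For every $x\in X$, there is $p$ with $|p|\le26/c(x)$ and $\Lambda v_{x,p}=x$.
\end{lemma}

\begin{proof}
For $f\in\R$, set $W(b,f)=0$ if $b\in\U$, and
\[
W(b,f)=\max_{s\in F(b)}\,(f-g(b))(s-b)\qquad\text{if }b\notin\U .
\]
In the second case, let $\delta\le\delta'$ be the distances from $b$ to the ends of its gap. Then
\[
W(b,0)=\delta|g(b)|=\delta\log(\delta'/\delta)\le\delta'\le2,\qquad W(b,f)\ge\delta|f-g(b)| .
\]
Since $W(b,\cdot)$ is convex, nonnegative and $2$-Lipschitz, we have for all $b$ and $f$
\begin{equation}\label{eq:W}
\dist(b,\U)\,|f|-2\le W(b,f)\le2|f|+2 .
\end{equation}
Consider the convex function
\begin{equation}\label{eq:G}
G(p)=\int_0^\pi W(\beta_x(t),f_p(t))\,dt+p\cdot(\Lambda\beta_x-x).
\end{equation}
By \eqref{eq:W}, $G(0)\le\pi^2+2\pi$.

The difference of two levels is either zero or at least $h$ in absolute value, whereas $h/8\le\Delta z_x\le3h/8$. So one of the values $z_x(\frac\pi2\pm)$ is at distance at least $h/16$ from $\U$. The function $\beta_x$ takes this value on an interval $I$ of length at least $\ell(x)/2$. On $I$, \eqref{eq:W} gives $W(\beta_x,f_p)\ge\frac h{16}|\mu_p|-3$. Using $W\ge0$ elsewhere, together with \eqref{eq:obs} and \eqref{eq:err}, we obtain
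\[
G(p)\ge c(x)|p|-3\pi .
\]
Hence $G$ has a minimizer $p$, and every minimizer satisfies $c(x)|p|\le\pi^2+5\pi<26$.

By Lemma \ref{lem:count} and \eqref{eq:rule}, for all but finitely many $t$ the function $W(\beta_x(t),\cdot)$ is differentiable at $f_p(t)$, with derivative $v_{x,p}(t)-\beta_x(t)$. By dominated convergence, $G$ is differentiable at $p$, and
\[
0=\nabla G(p)=\Lambda(v_{x,p}-\beta_x)+\Lambda\beta_x-x=\Lambda v_{x,p}-x. \qedhere
\]
\end{proof}

\subsection{Uniqueness and continuity of solutions}\label{sec:unique}

\begin{proof}[Proof of Theorem \ref{th:main}]
\textit{The penalization.} Let $g_k(b)$ equal $+\infty$ for $b\le u_k$, $g(b)$ for $u_k<b<u_{k+1}$, and $-\infty$ for $b\ge u_{k+1}$. These functions are continuous with values in $[-\infty,+\infty]$, and $g_1\le\dots\le g_{L-1}$. We define
\[
\gamma_k(x,t)=\max\big\{-B(x),\,\min\{B(x),\,g_k(\beta_x(t))\}\big\}-t .
\]
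The functions $\gamma_k$ are continuous and ordered, as Problem \ref{pb:OCP} requires.

\textit{Uniqueness.} Let $p$ be any vector with $|p|\le26/c(x)$ and $\Lambda v_{x,p}=x$. Such a vector exists by Lemma \ref{lem:dual}. Since $|f_p|<B(x)$, the number $\gamma_k(x,t)-\mu_p(t)$ has the sign of $g_k(\beta_x(t))-f_p(t)$. In view of \eqref{eq:rule}, for all but finitely many $t$ the value $v_{x,p}(t)$ is therefore the only minimizer on $[-1,1]$ of the Hamiltonian
\[
\mathcal H(t,s)=\cL_x(t,s)-\mu_p(t)s .
\]
If $u\in\A$ and $\Lambda u=x$, then $\int_0^\pi\mu_p(u-v_{x,p})\,dt=0$, and so
\[
\int_0^\pi\big(\cL_x(t,u)-\cL_x(t,v_{x,p})\big)\,dt=\int_0^\pi\big(\mathcal H(t,u)-\mathcal H(t,v_{x,p})\big)\,dt\ge0 .
\]
Equality holds only if $u=v_{x,p}$ almost everywhere. Thus $u_x=v_{x,p}$ is the unique solution of Problem \ref{pb:OCP}, and it does not depend on the choice of $p$. The staircase form and \eqref{eq:main} follow from Lemma \ref{lem:count} and \eqref{eq:lower}.

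\textit{Continuity.} Let $x_i\to x$ in $X$, and write $u_{x_i}=v_{x_i,p_i}$ with $|p_i|\le26/c(x_i)$. Every subsequence has a further subsequence along which $p_i\to p$, with $|p|\le26/c(x)$. Along it, $\psi_{x_i,p_i}\to\psi_{x,p}$ pointwise. By Lemma \ref{lem:count}, the limit is an integer at only finitely many points. Hence $u_{x_i}\to v_{x,p}$ almost everywhere and in $L^1$. It follows that $\Lambda v_{x,p}=x$, and so $v_{x,p}=u_x$ by the previous paragraph. Therefore the whole sequence converges to $u_x$.

\textit{The boundary.} We have proved that $X\subset\Sigma\subset\cR$. For $x\in\partial\cR$, let $u_x=\sgn\mu_p$ be the only element of $\A$ that reaches $x$. By Lemma \ref{lem:boundary}, this extends $x\mapsto u_x$ continuously to $\cR$. If $L=2$, then $\sgn\mu_p$ is always a staircase signal. If $L\ge3$, it is one only when it is constant. Since the constants $\pm1$ are staircase signals, the description of $\Sigma$ follows. On $\Sigma\setminus X$ the solution of Problem \ref{pb:SHM} is unique, so $M(u_x)=\Mmin(x)$ there.
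\end{proof}

\subsection{Proof of Theorem \ref{th:waveform}}\label{sec:wave}

\begin{proof}
\textit{Step 1: reduction to the full spectrum.} For $x\in X$, there is $\lambda<1$ such that $p\cdot x\le\lambda\int_0^\pi|\mu_p|\,dt$ for all $p$. So the smooth function $p\mapsto\int_0^\pi\log\cosh\mu_p\,dt-p\cdot x$ is coercive. Its Hessian is positive definite, so it has a unique minimizer $p(x)$, which is smooth in $x$ and satisfies $\Lambda\tanh\mu_{p(x)}=x$. Consider the vector of all the odd Fourier coefficients of $\tanh\mu_{p(x)}$ of order at most $n$. It is smooth in $x$, it contains the components of $x$, and by Lemma \ref{lem:boundary} it is an interior target for the full spectrum. It thus suffices to construct the policy for the full spectrum, where $N=n+1$.

\textit{Step 2: two levels.} Let $\Omega=\{\Phi\in\R^N:0<\phi_1<\dots<\phi_N<\pi\}$. Let $w_\Phi$ be the $\pm1$-valued function that starts at $-1$ and jumps at the $\phi_i$, and put $\Psi(\Phi)=\Lambda w_\Phi$. The Jacobian matrix of $\Psi$ has columns $\pm\frac4\pi\mathcal D(\phi_i)$, so it is invertible by Lemma \ref{lem:zeros}(a). Thus $\Psi$ is a local diffeomorphism from $\Omega$ into $X$. If $\Phi$ tends to a point of $\partial\Omega$, then $w_\Phi$ tends to a $\pm1$-valued function with at most $n$ jumps. By Lemmas \ref{lem:zeros}(c) and \ref{lem:boundary}, $\Psi(\Phi)$ then tends to a point of $\partial\cR$. So $\Psi:\Omega\to X$ is proper, and hence is a covering map. As $\Omega$ and $X$ are convex, it is a diffeomorphism.

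\textit{Step 3: $L$ levels.} Replace the jump of $w_\Phi$ at $\phi_i$ by $L-1$ jumps between consecutive levels, located at $\phi_i,\phi_i+\delta,\dots,\phi_i+(L-2)\delta$. For small $\delta>0$ this is a staircase signal with $(L-1)(n+1)$ switches, whose waveform does not depend on $(\Phi,\delta)$. Its coefficient vector is a trigonometric polynomial $\widetilde\Psi(\Phi,\delta)$, with $\widetilde\Psi(\Phi,0)=\Psi(\Phi)$.

By the implicit function theorem, each point of $X$ has a neighbourhood $O$ and a number $\delta_0>0$ such that $\widetilde\Psi(\Phi,\delta)=x$ has a smooth solution $\Phi(x,\delta)$ on $O\times(-\delta_0,\delta_0)$, with $\Phi(x,0)=\Psi^{-1}(x)$. After shrinking this set, $\partial_\Phi\widetilde\Psi$ is invertible along the solution, and for $\delta>0$ the angles are strictly ordered in $(0,\pi)$. Two such local solutions agree where both are defined, because for fixed $x$ the set of $\delta$ at which they agree is open, closed and contains $0$. A partition of unity gives a smooth $\delta:X\to(0,\infty)$ whose graph lies in the union of their domains. The angles determined by $\Phi(x,\delta(x))$ and $\delta(x)$ define the policy.

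\textit{Step 4: the lower bound.} We return to the given spectrum. One of $\sin(nt)$ and $\cos(nt)$ is of the form $\mu_p$, and its sign $w$ has at least $n-1$ jumps. By Lemma \ref{lem:boundary}, if $x\in X$ is close to $\Lambda w$, then every solution $u$ is close to $w$ in $L^1$. Since $|u-w|\ge h$ wherever $u\ne w$, the signal $u$ agrees with $w$ somewhere in each interval of constancy of $w$. So $u$ travels between $-1$ and $1$ at least $n-1$ times, and each passage takes at least $L-1$ switches.
\end{proof}

\section{Computation on compact sets of targets}\label{sec:comp}

Lemma \ref{lem:reduce} relies on a topological extension, and we make no claim about the cost of carrying it out. For the bound that is linear in $n$, this step can be avoided on any compact set $X_0\subset X$. Fix $m$ so large that the family of Lemma \ref{lem:start} takes values in $\V_m$ on $X_0$. For $x\in X_0$, proceed as follows.
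\begin{itemize}
\item[1.] Let $z_x$ be the lexicographically smallest solution of the linear program
\[
\min\{\TV(y):\ y\in\V_m\cap\A,\ \Gamma y=(x,h/4)\}.
\]
\item[2.] Define $\beta_x$ as in subsection \ref{sec:opt}, with $J=0$, $j^*=m$ and constant $c$, $B$, $S$. Minimize the convex function \eqref{eq:G} over $p\in\R^N$, and output $v_{x,p}$.
\end{itemize}

\begin{proposition}
This procedure defines an $L^1$-continuous policy on the compact set $X_0\subset X$, with at most $\rho\,\Mmin(x)+n+3N+5$ switches at the target $x$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:start}, the program is feasible and $\TV(z_x)\le T(x)+h$. The coordinates of $z_x$ are the optimal values of successive linear programs, whose right-hand sides depend affinely on $x$ and on the previous optimal values. The value of a feasible and bounded linear program is continuous in its right-hand side, so $z_x$ is continuous in $x$.

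Suppose that $q_0(z_x)>N+1$. Then some $w\neq0$ with $\Gamma w=0$ is constant on each free plateau and vanishes elsewhere. For small $|s|$, the function $z_x+sw$ is feasible. Its variation is affine in $s$, hence constant by minimality. For one sign of $s$ it is lexicographically smaller than $z_x$, a contradiction.

So $q_0(z_x)\le N+1$, and the left-hand side of \eqref{eq:count} is at most $T(x)/h+n+3N+5$. Exactness and continuity follow as in subsections \ref{sec:opt} and \ref{sec:unique}, and \eqref{eq:lower} gives the stated bound.
\end{proof}

\section{Conclusions}\label{sec:concl}

Once the penalization is adapted to the target, the uniqueness, staircase form and continuity proved in \cite{BEO} are compatible with exact modulation and with a bound on the switches for each target. For the questions raised in \cite{BEO,BZ2}, this paper gives the following answers.
\begin{itemize}
\item[1.] \textit{Solvable set.} It is the convex body $\cR$ for two levels. For more levels, it is the interior of $\cR$ together with the targets of the constant signals $\pm1$. One continuous policy covers all of it.
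\item[2.] \textit{Number of switches.} For equally spaced levels and $x\in X$, both $\Mmin(x)$ and the number of switches of this policy lie between $T(x)/h$ and $T(x)/h+E$.
\item[3.] \textit{Stability of the waveform.} A second policy has a fixed waveform and smooth angles throughout $X$, at the price of $(L-1)(n+1)$ switches for every target.
\end{itemize}

Several questions are not settled here.
\begin{itemize}
\item[1.] \textbf{The best excess.} We have not shown that $E$ can be replaced by a constant multiple of $N$ for every spectrum. Nor have we proved a lower bound on the excess over $\Mmin$ that continuity forces.
\item[2.] \textbf{Unequal levels.} The factor $\rho$ in \eqref{eq:main} comes from comparing switches with total variation. Removing it would require another convex relaxation.
\item[3.] \textbf{Hardware constraints.} Our signals have no guaranteed minimal time between switches, and the staircase condition is not imposed where two half periods meet. We have not tested the procedure of Section \ref{sec:comp} numerically.
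\end{itemize}

\end{document}
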